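# A Quantitative Hartman–Stampacchia Theorem for Nonconvex Compact Sets in ℝⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract** A variational inequality over a nonconvex compact set may have no solution, even in regularized form and for a strongly monotone operator. We prove that, for every nonempty compact set $K\subset\mathbb R^n$ and every $L$-Lipschitz operator, the inequality becomes solvable after a constant vector of maximum norm at most $7L\nu(K)$ is added to the operator. The number $\nu(K)$ is a weighted sum of diameters of nearest-point sets of $K$, in which sets of high dimension carry little weight. When these diameters are bounded by a given concave function of the dimension, the estimate is best possible up to the factor 14. For a product of $N$ sets whose nearest-point sets have bounded diameter, the error is $O(L\ln N)$, whereas convexification gives $O(L\sqrt N)$. In particular, Noor's regularized inequality has an exact solution on every finite box in $\mathbb Z^n$ with regularization constant $7L(1+\frac12\ln n)$. No monotonicity is assumed. The proof is nonconstructive and rests on a new approximate fixed point theorem for maps with nonconvex values.

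**Keywords** Nonconvex variational inequalities · Metric projection · Prox-regularity · Approximate fixed points · Discrepancy

## 1 Introduction

Variational inequalities describe equilibria in mechanics, economics and game theory. Their finite-dimensional theory starts from the theorem of Hartman and Stampacchia [1]: every continuous operator on a nonempty compact convex set admits a solution. Forbidden operating ranges, indivisible quantities and orthogonality constraints all lead to feasible sets to which this theorem does not apply.

Much of the work on nonconvex problems concerns uniformly prox-regular sets [2–4]. Noor [5] studied an inequality with an added quadratic term having a fixed coefficient. Ansari and Balooee [6] showed that it is not equivalent to the normal cone inclusion. They replaced the coefficient by one that depends on the operator, and analyzed a predictor–corrector method for the resulting problem. Their convergence theorem assumes that a solution exists. Existence is known under additional hypotheses, such as a nonzero Euler characteristic [7] or, for discrete fixed point problems, direction preservation [8]. In general it fails. We therefore ask how far an arbitrary nonconvex variational inequality can be from a solvable one.

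The classical answer comes from convexification, as in the fixed point theorems for discontinuous maps [9, 10]. It bounds the error by the largest jump of the projection onto the feasible set, which is of order $\sqrt N$ for a product of $N$ nonconvex sets. The Shapley–Folkman argument [11] improves this when the interaction passes through a low-dimensional aggregate. The probabilistic method for finite games [12] gives an error of order $\sqrt{N\ln N}$ times the largest influence of one player. For affine operators and integer variables, much better bounds follow from work on the Komlós problem: $O(\ln N)$ by partial coloring [13], $O(\sqrt{\ln N})$ in [14], and recently $O(1)$ in [15]. These arguments depend on linearity.

We show that a jump of the projection occurring in codimension $k$ costs only a fraction of order $1/\sqrt k$ of its size, provided that the error is measured coordinatewise. This gives an extension of the Hartman–Stampacchia theorem to all compact subsets of $\mathbb R^n$ (Theorem 4.2), together with examples showing that the order of the error is correct (Theorem 4.3). For Lipschitz operators the error is logarithmic in the number of factors of a product set, and independent of the dimension on the matrices with orthonormal columns. To our knowledge, no logarithmic bound was known for general nonlinear Lipschitz operators, even on integer boxes.

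Three known ideas enter the proof. Changing the dimension by a constant factor at each step is modeled on partial coloring [13]. Replacing continuous selections by chain maps is standard in homological fixed point theory [16]. Pushing a Euclidean ball into a set of sparse vectors is used in the study of widths [17].

## 2 Preliminaries and Basic Facts

Throughout, $K$ is a nonempty compact subset of $\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and maximum norms, and $e_1,\dots,e_n$ for the standard basis. Diameters, Lipschitz constants and open balls $B(z,\theta)$ are Euclidean. The dimension $\dim A$ of a nearest-point set $A$ is that of its affine hull. The symbol $\mathcal H^m$ denotes $m$-dimensional Hausdorff measure, so an $\mathcal H^0$-null set is empty. The set of points of $K$ nearest to $z$ is denoted by $P_K(z)$.

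**Definition 2.1** A *profile* is a sequence $d$ of numbers $0=d_0\le d_1\le\dots\le d_n$. It is *concave* iff $d_k-d_{k-1}$ is nonincreasing in $k$. We put
$$\nu(d):=\sum_{k=1}^n\frac{d_k-d_{k-1}}{\sqrt k}.$$

**Definition 2.2** For a continuous operator $T:K\to\mathbb R^n$, let
$$d_k(T,K):=\sup\{\operatorname{diam}T(P_K(z)):\ z\in\mathbb R^n,\ \dim P_K(z)\le k\},$$
and let $\nu(T,K)$ be the value of $\nu$ on this profile. When $T$ is the identity $I$, we write $d_k(K)$ and $\nu(K)$.

If $K$ is convex, all these numbers vanish. In general, $\nu(K)\le d_n(K)$.

**Lemma 2.1** *The function $\nu$ is nondecreasing in each $d_k$. Moreover, for $\delta\ge0$ and a positive integer $N$:*

(a) *if $d_k\le\delta\sqrt{\min\{k,N\}}$ for all $k$, then $\nu(d)\le\delta(1+\frac12\ln N)$;*

(b) *if $d_k\le\delta k^{1/4}$ for all $k$, then $\nu(d)\le2\delta$.*

*Proof* Summation by parts expresses $\nu(d)$ as a combination of the $d_k$ with positive coefficients. We may therefore assume equality in the hypotheses. The sums are then at most $\delta(1+\int_1^N\frac{dx}{2x})$ and $\delta(1+\frac14\int_1^\infty x^{-5/4}dx)$, respectively. □

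The next fact is a special case of a known property of monotone maps [18].

**Lemma 2.2** *For $1\le k\le n$, the set $\{z:\dim P_K(z)>k\}$ is $\mathcal H^{n-k}$-null.*

*Proof* We may assume $k<n$. The convex function $f(z)=\max_{v\in K}(\langle z,v\rangle-\frac12\|v\|^2)$ satisfies $P_K(z)\subset\partial f(z)$. Its resolvent $(I+\partial f)^{-1}$ is single-valued and nonexpansive. If $\dim P_K(z)>k$, the projection of the convex set $z+\partial f(z)$ onto some $k+1$ coordinates has nonempty interior. This convex set therefore contains a point at which those coordinates are rational. Hence $z$ lies in the image, under the resolvent, of one of countably many affine subspaces of dimension $n-k-1$. Each such image is $\mathcal H^{n-k}$-null. □

Let $\Sigma_k$ be the set of vectors with fewer than $k$ nonzero coordinates. For $t>0$, define the continuous map $\Theta_t$ by $\Theta_t(x)_i=\operatorname{sign}(x_i)\max\{|x_i|-t,0\}$. Each coordinate of $\Theta_t(x)$ lies between $0$ and $x_i$, and
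$$\|\Theta_t(x)-x\|_\infty\le t,\qquad \|x\|\le t\sqrt k\ \Longrightarrow\ \Theta_t(x)\in\Sigma_k. \tag{1}$$

By a *complex* we mean a finite family of closed cubes of a grid $a+h\mathbb Z^n$ that contains all faces of its members. The members are called cells, and we identify a complex with their union. Its dimension is the largest dimension of a cell. We denote cellular chains by $C(X)$ and singular chains by $\operatorname{Sing}(Y)$, with coefficients modulo 2. All chain maps are required to preserve the augmentation. We use the acyclic carrier theorem and the cross product as in [19].

**Lemma 2.3** *Let $X$ be a complex.*

(a) *There is a chain map $\iota:C(X)\to\operatorname{Sing}(X)$ with $\iota(\tau)\in\operatorname{Sing}(\tau)$ for every cell $\tau$. Every such map induces the canonical isomorphism in homology.*

(b) *Let sets $W_\tau\subset\mathbb R^n$ satisfy $W_{\tau'}\subset W_\tau$ whenever $\tau'\subset\tau$. If there is a chain map $\varphi$ on $C(X)$ with $\varphi(\tau)\in\operatorname{Sing}(W_\tau)$ for all $\tau$, then there is a chain map $\psi$ on $C(X)$ with $\psi(\tau)\in\operatorname{Sing}(\tau\times W_\tau)$ for all $\tau$.*

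(c) *If $k\ge1$ and $W$ is relatively open in $\Sigma_k$, then $H_q(W)=0$ for $q\ge k$.*

*Proof* Part (a) is the acyclic carrier theorem. The same theorem gives a chain map $\Delta:C(X)\to C(X)\otimes C(X)$ with $\Delta\tau\in C(\tau)\otimes C(\tau)$. For (b), follow $(\iota\otimes\varphi)\Delta$ by the cross product.

For (c), note that a singular cycle in $W$ has compact support. If $h$ is small, the cells of the grid $h\mathbb Z^n$ that lie in $\Sigma_k$ and meet this support are contained in $W$. With their faces they form a complex of dimension at most $k-1$, in which the cycle bounds. □

## 3 Formulations and Basic Comments

Let $T:K\to\mathbb R^n$. Noor's problem [5] is to find $u\in K$ such that
$$\langle Tu,v-u\rangle+\gamma\|v-u\|^2\ge0,\quad\forall v\in K, \tag{2}$$
where $\gamma$ is a given constant. For a uniformly $r$-prox-regular set, the problem of Ansari and Balooee [6] is to find $u\in K$ such that
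$$\langle Tu,v-u\rangle+\frac{\|Tu\|}{2r}\|v-u\|^2\ge0,\quad\forall v\in K. \tag{3}$$
Both papers include a change of variables $g$. When $g$ is a homeomorphism of $K$, it is removed by passing to $T\circ g^{-1}$.

**Example 3.1** Let $n$ be even, let $K$ be the sphere of radius $r$ about the origin, and let $J$ be an orthogonal skew-symmetric matrix. Take $Tu=\mu u+Ju+\xi$, where $\mu\ge0$ and $\xi\in\mathbb R^n$. At a solution of (2) or (3), the vector $-Tu$ is a proximal normal, and hence a multiple of $u$. Taking the inner product with $Ju$ gives $\langle\xi,Ju\rangle=-r^2$. Thus neither problem has a solution when $\|\xi\|_\infty<r/\sqrt n$, although $T$ is strongly monotone for $\mu>0$.

Some perturbation is therefore unavoidable. Once it is allowed, we can dispense with the quadratic term.

**Definition 3.1** A point $u\in K$ is a *$\beta$-solution* for $T$ iff there is $\xi\in\mathbb R^n$ such that $\|\xi\|_\infty\le\beta$ and
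$$\langle Tu+\xi,v-u\rangle\ge0,\quad\forall v\in K. \tag{4}$$

**Proposition 3.1** *A $\beta$-solution $u$ solves (2) and (3) for the operator $T+\xi$, for all $\gamma\ge0$ and $r>0$. It also satisfies*
$$\langle Tu,v-u\rangle+\beta\|v-u\|_1\ge0,\quad\forall v\in K. \tag{5}$$
*If $K\subset\mathbb Z^n$, then $u$ solves (2) for $T$ itself with $\gamma=\beta$.*

*Proof* The first two assertions follow directly from (4). For the third, use $\|x\|_1\le\|x\|^2$ for $x\in\mathbb Z^n$. □

Distinct points of a finite $r$-prox-regular set are at least $2r$ apart, so every point of such a set solves (3). On discrete sets the informative problem is therefore (2), with $\gamma$ as small as possible.

**Remark 3.1** Let $T$ be $L$-Lipschitz. Applying Kakutani's theorem to $z\mapsto\operatorname{conv}T(P_K(-\lambda z))$ and letting $\lambda\to\infty$ yields (4) with $\|\xi\|\le Ld_n(K)$. This is the convexification bound. Its order cannot be improved in the Euclidean norm: for $K=\{-1,1\}^n$ and $T=I$, inequality (4) forces $\|\xi\|\ge\sqrt n$. Any gain must come from the use of the maximum norm.

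For an affine operator on a box of integer points, one may solve the convex relaxation and round its fractional coordinates. By [15] and the rounding theorem of [20], this gives an $O(L)$-solution. For nonlinear operators, every rounding may be poor.

**Example 3.2** Let $K=\{-1,0,1,2\}^n$, let $c=(\frac12,\dots,\frac12)$, and put $Tx=x-c+\frac12\|x-c\|e_1$. This operator is strongly monotone and $\frac32$-Lipschitz, and $c$ is the unique solution of the convex relaxation. Every $u\in\{0,1\}^n$ satisfies $(Tu)_1\ge\frac14\sqrt n-\frac12$. Testing (2) with $v=u-e_1$ shows that no rounding of $c$ is a solution unless $\gamma\ge\frac14\sqrt n-\frac12$.

## 4 Main Results

We first study a set-valued map $F:\mathbb R^n\rightrightarrows\mathbb R^n$ and a profile $d$ satisfying the following condition.

**(A)** *The map $F$ has nonempty values, bounded range and closed graph. For $1\le k\le n$, the set $E_k:=\{z:\operatorname{diam}F(z)>d_k\}$ is $\mathcal H^{n-k}$-null.*

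The values of $F$ need not be convex or connected. For $R,M\ge0$ and $\varepsilon>0$, let $\Gamma_\varepsilon(R,M)$ be the set of pairs $(z,w)\in\mathbb R^n\times\mathbb R^n$ for which there are $z'\in\mathbb R^n$ and $y\in F(z')$ with
$$\|z-z'\|<\varepsilon,\qquad\|w-y\|<R+\varepsilon,\qquad\|w-y\|_\infty<M+\varepsilon. \tag{6}$$

**Definition 4.1** A *section* of a set $\Gamma\subset\mathbb R^n\times\mathbb R^n$ over a complex $X$ is a chain map $s$ on $C(X)$ with $s(\sigma)\in\operatorname{Sing}(\Gamma\cap(\sigma\times\mathbb R^n))$ for every cell $\sigma$. The pair $(R,M)$ is *$k$-admissible* iff $\Gamma_\varepsilon(R,M)$ has a section over every complex of dimension at most $k$, for every $\varepsilon>0$.

The following lemma is the central step. It moves a section, relative to a continuous center, into a set of dimension $k-1$. There, all obstructions in higher degrees vanish at once.

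**Lemma 4.1** *Assume* (A).

(a) *The pair $(d_1,d_1)$ is 1-admissible.*

(b) *If $1\le k<l\le n$ and $(R,M)$ is $k$-admissible, then the pair*
$$(R',M'):=\Big(R+d_l,\ M+\frac{R+d_l}{\sqrt k}\Big)$$
*is $l$-admissible.*

*Proof* Put $l=1$ in case (a). Let $X$ be a complex of dimension at most $l$, and let $\varepsilon>0$.

*Step 1: general position.* Each cell of $X$ lies in an affine subspace of dimension $l$. The projection of $E_l$ onto the orthogonal complement of its direction space is $\mathcal H^{n-l}$-null. Hence $X+a$ misses $E_l$ for almost every $a$. If $\|a\|<\varepsilon/2$, the map $(z,w)\mapsto(z-a,w)$ turns a section of $\Gamma_{\varepsilon/2}$ over $X+a$ into a section of $\Gamma_\varepsilon$ over $X$. Since $\varepsilon$ is arbitrary, we may assume that $X\cap E_l=\emptyset$.

*Step 2: a continuous center.* Put $\eta=\varepsilon/5$. There is $\theta\in\,]0,\eta]$ such that
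$$\operatorname{diam}F(B(z,\theta))\le d_l+\eta,\quad\forall z\in X.$$
Otherwise, the compactness of $X$, the boundedness of the range and the closedness of the graph would produce a point of $X\cap E_l$.

Cover $X$ by finitely many balls $B(z_i,\theta)$, take a subordinate partition of unity $(\lambda_i)$, and choose $y_i\in F(z_i)$. The continuous map $c=\sum_i\lambda_iy_i$ satisfies $c(z)\in\operatorname{conv}F(B(z,\theta))$. Consequently,
$$\|c(z)-y\|\le d_l+\eta,\quad\forall z\in X,\ \forall y\in F(B(z,\theta)). \tag{7}$$
In case (a), the image of $\iota$ under $z\mapsto(z,c(z))$ is the required section. We continue with (b).

*Step 3: reduction to sparse vectors.* Let $X'$ be a subdivision of $X$ so fine that every cell $\tau$ satisfies $\operatorname{diam}\tau<\eta$ and $\operatorname{diam}c(\tau)<\eta$. By hypothesis, $\Gamma:=\Gamma_\theta(R,M)$ has a section $s$ over the $k$-skeleton of $X'$. Put
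$$t=\frac{R+d_l+2\eta}{\sqrt k},\qquad \Psi(z,w)=\Theta_t(w-c(z)).$$
If $(z,w)\in\Gamma$ and $z\in X$, then (6) and (7) give $\|w-c(z)\|\le t\sqrt k$. By (1), $\Psi(z,w)\in\Sigma_k$.

For a cell $\tau$ of $X'$, let $W_\tau$ consist of the points of $\Sigma_k$ at distance less than $\eta$ from $\Psi(\Gamma\cap(\tau\times\mathbb R^n))$. These sets are relatively open in $\Sigma_k$ and increase with $\tau$. On the $k$-skeleton, the chain map $\varphi:=\Psi_\#s$ satisfies $\varphi(\tau)\in\operatorname{Sing}(W_\tau)$.

*Step 4: extension.* Suppose that $\varphi$ has been defined, with this property, on the $q$-skeleton for some $q\ge k$. If $\tau$ has dimension $q+1$, then $\varphi(\partial\tau)$ is a $q$-cycle in $W_\tau$. By Lemma 2.3(c) it bounds a chain in $W_\tau$, which we take as $\varphi(\tau)$. In this way $\varphi$ extends to $C(X')$.

Lemma 2.3(b) now gives a chain map $\psi$ with $\psi(\tau)\in\operatorname{Sing}(\tau\times W_\tau)$. Let $s'$ be obtained by applying first the subdivision map $C(X)\to C(X')$, then $\psi$, and then the map $(z,x)\mapsto(z,c(z)+x)$. For each cell $\sigma$ of $X$, the chain $s'(\sigma)$ is supported in $\sigma\times\mathbb R^n$.

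*Step 5: estimates.* A point in the support of $s'(\sigma)$ has the form $(z,w')$, where $z\in\tau$, $w'=c(z)+x$ and $x\in W_\tau$ for some cell $\tau$ of $X'$. Choose $(\bar z,w)\in\Gamma$ with $\bar z\in\tau$ and $\|x-\Psi(\bar z,w)\|<\eta$. Let $z'$ and $y\in F(z')$ be associated with $(\bar z,w)$ as in (6), with $\theta$ in place of $\varepsilon$. Put
$$p=c(\bar z)+\Theta_t(w-c(\bar z)).$$
Then $\|z-z'\|<2\eta$, $\|w'-p\|<2\eta$ and $\|p-w\|_\infty\le t$. It follows that
$$\|w'-y\|_\infty<2\eta+t+M+\eta\le M'+5\eta.$$
Each $p_i$ lies between $c(\bar z)_i$ and $w_i$, so $|p_i-y_i|\le|w_i-y_i|+|c(\bar z)_i-y_i|$. By (7),
$$\|w'-y\|<2\eta+\|w-y\|+\|c(\bar z)-y\|<R'+4\eta.$$
Thus $(z,w')\in\Gamma_\varepsilon(R',M')$, and $s'$ is the required section. □

**Theorem 4.1** *Under condition* (A), *there are $z\in\mathbb R^n$ and $y\in F(z)$ such that*
$$\|z-y\|_\infty\le7\nu(d).$$

*Proof* Let $m\ge0$ be the least integer with $9^m\ge n$. For $0\le j\le m$, put $D_j=d_{\min\{9^j,n\}}$ and $R_j=D_0+\dots+D_j$. Applying Lemma 4.1 along the dimensions $\min\{9^j,n\}$ shows that $(R_m,M)$ is $n$-admissible, where
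$$M=R_0+\sum_{j=1}^m3^{1-j}R_j\le3\sum_{j=0}^m3^{-j}R_j\le\frac92\sum_{j=0}^m3^{-j}D_j.$$
The sum of $3^{-j}$ over the indices with $9^j\ge k$ is at most $3/(2\sqrt k)$. Writing each $D_j$ as a sum of increments $d_k-d_{k-1}$, we obtain
$$M\le\tfrac{27}4\nu(d)\le7\nu(d).$$

Fix $\varepsilon\in\,]0,1]$ and put $\Gamma=\Gamma_\varepsilon(R_m,M)$. Since $F$ has bounded range, there is $b$ such that $\|w\|_\infty<b$ for all $(z,w)\in\Gamma$. Let $s$ be a section of $\Gamma$ over the complex formed by the cube $Q=[-b,b]^n$ and its faces.

Suppose that $\Gamma$ contains no pair $(z,z)$. Then $(z,w)\mapsto z-w$ maps $\Gamma$ into $\mathbb R^n\setminus\{0\}$, and the image of $s(\partial Q)=\partial s(Q)$ bounds there. On $\Gamma\cap(\partial Q\times\mathbb R^n)$, the homotopy $z-\lambda w$, $0\le\lambda\le1$, avoids the origin. Hence $\pi_\#s(\partial Q)$ also bounds in $\mathbb R^n\setminus\{0\}$, where $\pi(z,w)=z$. But Lemma 2.3(a), applied to the complex $\partial Q$, shows that this cycle represents the fundamental class of $\partial Q$. That class is nonzero in $H_{n-1}(\mathbb R^n\setminus\{0\})$, a contradiction.

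Thus $\Gamma$ contains a pair $(z,z)$. By (6), there are $z_\varepsilon$ and $y_\varepsilon\in F(z_\varepsilon)$ with $\|z_\varepsilon-y_\varepsilon\|_\infty<M+2\varepsilon$. These pairs are bounded and the graph of $F$ is closed. Any cluster point as $\varepsilon\to0$ has the required property. □

We can now prove the main result.

**Theorem 4.2** *Let $K\subset\mathbb R^n$ be nonempty and compact, and let $T:K\to\mathbb R^n$ be continuous. Then there are $u\in K$ and $\xi\in\mathbb R^n$ such that*
$$\langle Tu+\xi,v-u\rangle\ge0,\quad\forall v\in K,\qquad\text{and}\qquad\|\xi\|_\infty\le7\nu(T,K).$$
*In particular, every $L$-Lipschitz operator on $K$ has a $7L\nu(K)$-solution.*

*Proof* For $\lambda>0$, put $F(z)=T(P_K(-\lambda z))$. This map has nonempty values, bounded range and closed graph. If $\operatorname{diam}F(z)>d_k(T,K)$, then $\dim P_K(-\lambda z)>k$. By Lemma 2.2, condition (A) holds with the profile $d_k(T,K)$.

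Theorem 4.1 gives $z_\lambda$ and $u_\lambda\in P_K(-\lambda z_\lambda)$ with $\|z_\lambda-Tu_\lambda\|_\infty\le7\nu(T,K)$. The nearest-point property reads
$$\langle z_\lambda,v-u_\lambda\rangle\ge\frac{\|u_\lambda\|^2-\|v\|^2}{2\lambda},\quad\forall v\in K.$$
Let $(z,u)$ be a cluster point of $(z_\lambda,u_\lambda)$ as $\lambda\to\infty$, and put $\xi=z-Tu$. This proves the first assertion. The second follows from $d_k(T,K)\le Ld_k(K)$ and Lemma 2.1. □

For convex $K$ we have $\xi=0$, which is the Hartman–Stampacchia theorem. For the sphere of radius $r$ we have $\nu(K)=2r/\sqrt n$. Example 3.1 with $\mu=0$ shows that this order is needed even for the weaker problem (3).

**Corollary 4.1** *Let $K=K_1\times\dots\times K_N$, where the $K_i$ are nonempty compact subsets of Euclidean spaces and all nearest-point sets of each $K_i$ have diameter at most $\delta$. Then every $L$-Lipschitz operator on $K$ has a $\beta$-solution with*
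$$\beta=7L\delta\big(1+\tfrac12\ln N\big).$$

*Proof* A nearest-point set of $K$ is a product of nearest-point sets of the $K_i$. If its dimension is at most $k$, at most $\min\{k,N\}$ of its factors contain more than one point. Apply Lemma 2.1(a) and Theorem 4.2. □

The hypothesis holds for finite unions of compact intervals, such as the prox-regular sets in the examples of [6], with $\delta$ the length of the largest gap. The bound does not depend on the lengths or the number of the intervals.

**Corollary 4.2** *Let $B\subset\mathbb R^n$ be a product of compact intervals with integer endpoints, and let $K=B\cap\mathbb Z^n$.*

(a) *For every $L$-Lipschitz operator $T:K\to\mathbb R^n$, problem (2) has a solution with $\gamma=7L(1+\frac12\ln n)$.*

(b) *For every $L$-Lipschitz map $\Phi:K\to B$, there is $u\in K$ with $\|\Phi u-u\|_\infty\le\frac12+7L(1+\frac12\ln n)$.*

*Proof* Part (a) follows from Corollary 4.1 and Proposition 3.1. For (b), the map $F=\Phi\circ P_K$ satisfies (A) with $d_k=L\sqrt k$. Theorem 4.1 gives $z$ and $u\in P_K(z)$ with $\|z-\Phi u\|_\infty\le7L(1+\frac12\ln n)$. Replacing $z$ by its projection onto $B$ does not increase this distance, and the projected point is within $\frac12$ of $u$ in every coordinate. □

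**Remark 4.1** Suppose that each of $n$ players chooses an integer from a finite interval. Let each cost be convex and differentiable in the player's own variable, and let the vector of marginal costs be $L$-Lipschitz. By (5), there is a pure strategy profile at which no player gains more than $7L(1+\frac12\ln n)$ per unit of deviation.

**Corollary 4.3** *Let $p\le m$ and $K=\{U\in\mathbb R^{m\times p}:U^\top U=I\}$, with the matrix entries as coordinates. Then every $L$-Lipschitz operator on $K$ has a $28L$-solution.*

*Proof* Let $Z$ have rank $p-j$ and singular value decomposition $\sum_{i\le p-j}\sigma_ia_ib_i^\top$. The set $P_K(Z)$ consists of the maximizers of $\langle Z,U\rangle$, that is, of the $U\in K$ with $Ub_i=a_i$ for all $i$. For $j=0$ it is a point. For $j\ge1$ it is congruent to the set of $(m-p+j)\times j$ matrices with orthonormal columns. That set is centrally symmetric and spans its matrix space, so it has dimension at least $j^2$ and diameter $2\sqrt j$. Hence $d_k(K)\le2k^{1/4}$, and Lemma 2.1(b) gives $\nu(K)\le4$. □

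Finally, we show that $\nu$ gives the correct order of the error.

**Theorem 4.3** *Let $d$ be a profile.*

(a) *There is a map $F$ satisfying* (A) *such that $\|z-y\|_\infty\ge\frac12\nu(d)$ whenever $y\in F(z)$.*

(b) *If $d$ is concave, there is a finite set $K\subset\mathbb R^n$ with $d_k(K)\le d_k$ for all $k$ on which the identity has no $\beta$-solution for $\beta<\frac12\nu(d)$.*

(c) *If $n=2\cdot4^h$ with $h$ a nonnegative integer, there are a finite set $K\subset\mathbb Z^n$ with $d_k(K)\le6\sqrt k$ for all $k$ and a skew-symmetric linear isometry $T$ such that (2) has no solution for $\gamma<\log_4(2n)$.*

*Proof* Put $a_k=\frac12(d_k-d_{k-1})$.

(a) Let $z_1^*\ge\dots\ge z_n^*$ be the moduli of the coordinates of $z$, and let $z_{n+1}^*=0$. The open sets $U_k=\{z:z_1^*>z_{k+1}^*\}$ increase with $k$. The complement of $U_k$ lies in finitely many subspaces of dimension $n-k$. With $\Theta_0=I$, the map
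$$G_k(z)=\Theta_{z_{k+1}^*}(z)\big/\big\|\Theta_{z_{k+1}^*}(z)\big\|$$
is continuous on $U_k$. Define the graph of $F$ as the closure of the graph of $-\sum_ka_kG_k$ over the dense set $U_1$.

We have $\operatorname{diam}F(z)\le d_n$ everywhere. If $k<n$ and $z\in U_{k+1}$, the maps $G_j$ with $j>k$ are continuous at $z$, so $\operatorname{diam}F(z)\le2\sum_{j\le k}a_j=d_k$. Thus (A) holds.

Let $z\in U_1$ and $|z_i|=z_1^*$. The unit vector $G_k(z)$ has at most $k$ nonzero coordinates. Its $i$th coordinate is the largest in modulus and has the sign of $z_i$. Therefore
$$\Big|z_i+\sum_ka_kG_k(z)_i\Big|\ge\sum_k\frac{a_k}{\sqrt k}=\tfrac12\nu(d).$$
The resulting bound on $\|z-y\|_\infty$ passes to the closure.

(b) Put $\omega_j=(e_1+\dots+e_j)/\sqrt j$ and $p=\sum_ja_j\omega_j$. Let $K$ be the set of all signed permutations of $p$. Since $K$ lies on a sphere about the origin, $P_K(z)$ is the set of maximizers of $\langle z,\cdot\rangle$ on $K$.

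By symmetry, we may assume that $z_1\ge\dots\ge z_n\ge0$, so $z=\sum_jb_j\omega_j$ with $b_j\ge0$. Let $A=\{j:b_j=0\}$. Every $v\in K$ satisfies $\langle\omega_j,v\rangle\le\langle\omega_j,p\rangle$ for all $j$. Hence
$$P_K(z)=\{v\in K:\ \langle\omega_j,v-p\rangle=0\ \text{ for all }j\notin A\}.$$
All points of this set are at the same distance from $\sum_{j\notin A}a_j\omega_j$ as $p$ is. Consequently, $\operatorname{diam}P_K(z)\le2\sum_{j\in A}a_j$.

Let $j\in A$ and $a_j>0$. Exchange the coordinates $j$ and $j+1$ of $p$, or change the last sign if $j=n$. This gives a point of $P_K(z)$ that differs from $p$ by a nonzero multiple of $e_j-e_{j+1}$, where $e_{n+1}:=0$. These vectors are linearly independent. If $\dim P_K(z)\le k$, there are thus at most $k$ such indices, and concavity gives $2\sum_{j\in A}a_j\le d_k$. This proves $d_k(K)\le d_k$.

Every $u\in K$ has a coordinate with $|u_i|=p_1=\frac12\nu(d)$. Testing (4) with $v=u-2u_ie_i$ gives $u_i(u_i+\xi_i)\le0$, and so $|\xi_i|\ge\frac12\nu(d)$.

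(c) Put $m=4^h$ and $p_i=1+\lfloor\log_4(m/i)\rfloor$ for $1\le i\le m$. Then $H:=p_1=\log_4(2n)$. Let $Z\subset\mathbb Z^m$ be the set of signed permutations of $p$, and define
$$K=Z\times\{-2H^2,\dots,2H^2\}^m,\qquad T(x,y)=(y,-x).$$

To estimate the profile, let $z_1\ge\dots\ge z_m\ge0$, and split the indices into maximal intervals on which $z$ is constant. By the rearrangement inequality, $P_Z(z)$ is a product over these intervals. The factor belonging to an interval $A$ consists of the permutations of $(p_i)_{i\in A}$, with arbitrary signs if $z$ vanishes on $A$. Unless it is a point, this factor has dimension at least $|A|/2$.

Let $b=\max A$. For $i\in A$, the number $1+\log_4(b/i)$ bounds $p_i-p_b$. If $z$ vanishes on $A$, then $b=m$ and the same number bounds $p_i$. Since it decreases with $i$,
$$\sum_{i\in A}\big(1+\log_4(b/i)\big)^2\le|A|\int_0^1(1-\log_4x)^2\,dx<4|A|.$$
Each factor therefore lies in a ball of radius $2\sqrt{|A|}$, and its squared diameter is at most 32 times its dimension. The same is true for the nearest-point sets of an integer interval. Squared diameters and dimensions add under products, so $d_k(K)\le\sqrt{32k}\le6\sqrt k$.

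Suppose that $(x,y)$ solves (2) with $\gamma<H$. Replacing it by its negative if necessary, we have $x_i=H$ for some $i$. If $y_i<2H^2$, the test point $(x,y+e_i)$ gives $\gamma-H\ge0$. If $y_i=2H^2$, the test point $(x-2He_i,y)$ gives $4H^2(\gamma-H)\ge0$. Both are contradictions. □

## 5 Summary and Conclusion

We have bounded, for every compact subset of $\mathbb R^n$, the coordinatewise perturbation needed to make a continuous variational inequality solvable. For Lipschitz operators the bound depends only on the Lipschitz constant and on the diameters and dimensions of the nearest-point sets. It is optimal up to the factor 14 for each concave profile, and the underlying fixed point theorem is optimal up to that factor for every profile. On finite integer sets with $d_k(K)\le6\sqrt k$, the least constant that guarantees solvability of Noor's inequality for all $L$-Lipschitz operators has worst-case order $L\ln n$.

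Two questions remain open. First, the proof does not provide an efficient algorithm. Second, the extremal sets of Theorem 4.3 are not boxes, so we have not shown that the logarithm in Corollary 4.2 is necessary. Removing it would give a nonlinear counterpart of the theorem in [15].
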